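\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\ross}{\textsc{ross}}
\newcommand{\recs}{\textsc{recs}}
\newcommand{\opt}{\textsc{opt}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CRt}{\mathrm{CR}^{\mathrm{time}}_c}
\newcommand{\CRw}{\mathrm{CR}^{\mathrm{work}}_c}
\allowdisplaybreaks

\begin{document}

\title{Checkpointing Time-Critical Jobs on Spot Instances: A Linear Lower Bound and the Exact Spot Share for Long Jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A job of length $L$ must finish by a deadline $D>L$, using revocable spot instances at price $1$ and on-demand instances at price $K$. For loose deadlines, Bhuyan et al.\ use randomization to obtain a competitive ratio of $\sqrt K$, in a model where a revocation loses no work. We show that this guarantee cannot be extended to jobs that save their work by checkpointing. Suppose that a checkpoint takes time $c>0$, that an oblivious adversary revokes instances without notice, and that $c\to0$ with $L,D,K$ fixed. Then, for every deadline and every $K\ge e$, every randomized policy has ratio at least $1+K/e-o(1)$. We also determine what remains possible. On traces where an offline schedule runs the whole job on spot, the largest expected fraction that an online policy can guarantee to run on spot tends to
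\[
\sigma=\frac1{1+p}\Big(1-\frac p{e^p-1}\Big),\quad\text{where }\frac{e^p}{1+p}=\frac DL .
\]
This is below $0.23$ for every deadline, and a new randomized policy attains it. If only saved work is billed, $K\ge3$ and $D\ge1.1L$, the optimal competitive ratio tends to exactly $K-(K-1)\sigma$.
\end{abstract}

\section{Introduction}

Cloud providers sell spare capacity as spot instances, which are several times cheaper than on-demand instances but can be taken back at any time. A job with a hard deadline has to combine the two. It runs on spot to save money, and it buys enough on-demand time to finish whatever the provider does. Wu et al.~\cite{wu} posed this as an online problem. In their model, deterministic policies have a competitive ratio linear in the price ratio $K$.

We start from the work of Bhuyan, Bhatia, Kodialam and Lakshman~\cite{ross}. Their policy \ross{} rents an on-demand instance during a randomly placed interval. They give it a competitive ratio of $\sqrt K$ when $D/L\ge(1+2\sqrt K)/(1+\sqrt K)$. They name checkpointing as a way for applications to survive revocations, but their analysis treats overheads as negligible and counts every moment on a spot instance as progress. A natural improvement would be to keep the $\sqrt K$ guarantee, up to a small error, when checkpoints take a short but positive time.

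We prove that no such improvement exists. An offline schedule takes one checkpoint just before each revocation. An online policy must guess when to take them, and it wastes time whether it guesses early or late. When lifetimes are a fixed multiple of the checkpoint time, this waste is a fixed fraction of the job, however short the checkpoints are. The deadline then forces the policy to make up the difference on demand.

Randomization is still necessary, and we find the best way to use it. Our policy \recs{} (Renewal Checkpoint Scheduler) chooses at random both its on-demand periods and its checkpoint times. A single renewal function gives both its checkpoint schedule and the adversary's best distribution of lifetimes.

\noindent\textit{Main Contributions:} The adversary is oblivious, and all limits are taken as $c\to0$ with $L,D,K$ fixed. Equivalently, $c$ and $D/L$ are fixed and the job is long. Except in the last item, revocations come without notice.
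\begin{itemize}
\item \textbf{A linear lower bound for randomized policies.} For every $D>L$, the competitive ratio is in the limit at least $1+K/e$ if $K\ge e$, and at least $1+\ln K$ otherwise (Theorem~\ref{thm:lb}). This exceeds $\sqrt K$ for every $K>1$.
\item \textbf{The exact spot share.} On traces that allow the whole job to run on spot, \recs{} runs an expected fraction $\sigma-o(1)$ of it there, and no policy guarantees more (Theorems~\ref{thm:alg} and~\ref{thm:opt}). Deterministic policies guarantee only $o(1)$ (Theorem~\ref{thm:det}).
\item \textbf{Exact costs.} On those traces, the best guaranteed saving over pure on-demand execution tends to $\sigma(1-e^p/K)^+$. If only saved work is billed and $K\ge\frac13+\frac4{3p}$, the optimal competitive ratio over all traces tends to $K-(K-1)\sigma$ (Theorem~\ref{thm:opt}).
\item \textbf{Revocation notices.} The ratio stays linear in $K$ for every notice shorter than one checkpoint. A notice at least that long restores a spot share of $1$ (Theorem~\ref{thm:notice}).
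\end{itemize}

\section{Related Work}

The closest works are \cite{wu} and \cite{ross}. The first charges a fixed changeover delay, the same for online and offline schedules, and the second omits this delay from its analysis. SkyNomad~\cite{sky} extends the problem to several regions, with periodic checkpoints and a fixed start-up delay. None of these analyses makes the timing of checkpoints an online decision. Argus~\cite{argus} compares checkpoint policies on spot instances experimentally. We take the idea of randomly placed on-demand time from~\cite{ross}, and the fallback to on-demand at low slack from~\cite{wu}. Our proofs use no theorem of either paper.

Checkpoint placement under a known failure law goes back to Young~\cite{young} and Daly~\cite{daly}. Ozaki et al.~\cite{ozaki} study min-max placement when the law is unknown, and Oliner et al.~\cite{oliner} apply competitive analysis to it. The same conflict between overhead and lost work arises in cycle stealing~\cite{bhatt} and in choosing packet lengths under jamming~\cite{anta}. These problems have no reliable second resource that must be bought to meet a deadline.

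Choosing a single checkpoint time resembles posting a price to a buyer of unknown value. The constant $1/e$ and equations of the form $\theta(1-\ln\theta)=\mu$ are familiar from robust pricing~\cite{bs,carrasco}, as is the method of making each player indifferent among its options. Here a policy takes many checkpoints in one lifetime, and it may enter or leave the spot instance at any moment. Lemma~\ref{lem:T} handles both features.

\section{System Model}

A job needs $L$ units of work by time $D>L$. We write $S=D-L$. The job runs at unit speed on at most one instance at a time, and switching takes no time.
\begin{itemize}
\item \textbf{On-demand instances} are always available. Work done on them is saved at once, with no overhead.
\item \textbf{Spot instances} are available during the intervals of a \emph{trace}, a finite family of disjoint half-open intervals. The instance is revoked at the end of each interval, and the next interval may begin immediately.
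\end{itemize}
Spot work is saved only by a checkpoint. A checkpoint takes time $c$, makes no progress, and once begun runs until it ends or the instance is revoked. Unsaved work is lost when the job leaves the instance or is revoked. We call a stretch of spot work together with its closing checkpoint a \emph{segment}. A segment $[u,v)$ saves $v-u-c$ if the instance survives until $v$, and nothing otherwise.

A policy knows $L,D,K,c$ and sees the trace up to the present, even while it is not using spot. It may be randomized, and it must meet the deadline on every trace for every outcome of its random choices. The trace is fixed independently of those choices.

\subsection{Competitive Analysis}

Let $G$ be the saved spot work, $Z$ all other time spent on spot, and $X$ the on-demand time. Then $G+X=L$. There are two natural ways to extend the costs of~\cite{ross}:
\begin{align*}
\text{time billing:}&\quad G+Z+KX,\\
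\text{work billing:}&\quad G+KX .
\end{align*}
Time billing charges for all rented time and is our default. Work billing refunds the overhead.

\begin{definition}
The competitive ratio of a policy is the supremum, over traces, of its expected cost divided by the cost \opt{} of the best offline schedule under the same rules. We write $\CRt$ and $\CRw$ for the infimum over policies under the two billing rules.
\end{definition}
Running only on demand shows that both quantities are at most $K$.

\subsection{Impact of Checkpoints on the Schedule}

If $\phi(t)$ is the work saved by time $t$, the \emph{slack} is $s(t)=(D-t)-(L-\phi(t))$. A policy must keep $s(t)\ge0$, since a revocation may come at any moment. Also $G+Z+X\le D$, so
\begin{equation}\label{eq:Z}
Z\le S .
\end{equation}
Let $\ell_1,\ell_2,\dots$ be the lengths of the trace's intervals inside $[0,D]$. The \emph{capacity} of the trace is $W=\sum_i(\ell_i-c)^+$. Every schedule has $G\le W$. We call the trace \emph{sufficient} if $W\ge L$. On such a trace an offline schedule runs entirely on spot, with at most one checkpoint per interval.

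\begin{definition}
The \emph{spot share} and the \emph{saving} are
\begin{align*}
\mathrm{share}_c&=\sup\inf\ \E[G]/L,\\
\mathrm{sav}_c&=\sup\inf\ \big(1-\E[G+Z+KX]/(KL)\big),
\end{align*}
where the supremum is over policies and the infimum is over sufficient traces.
\end{definition}
The second quantity is a worst-case version of the cost-savings metric of~\cite{ross}.

For $p>0$ put
\begin{equation}\label{eq:par}
\theta=e^{-p},\qquad \mu=(1+p)e^{-p},\qquad q=1-\frac p{e^p-1}.
\end{equation}
As $p$ grows, $\mu$ decreases from $1$ to $0$. So for each $H>L$ there is a unique $p=p(H)$ with $\mu=L/H$. At $p=p(D)$ we define $\sigma=q/(1+p)$. Since $q=(1-\mu)/(1-\theta)$, at this value of $p$ we have
\begin{equation}\label{eq:id}
qD=\frac S{1-\theta},\qquad \sigma L=\theta qD=L-(1-q)D .
\end{equation}

\subsection{Deterministic and Randomized Policies}

A deterministic policy can be kept from saving almost any spot work.

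\begin{theorem}\label{thm:det}
Let $0<c\le S$. For every deterministic policy there is a sufficient trace on which $G\le c$.
\end{theorem}

Randomization helps, but it no longer gives a sublinear ratio.

\begin{theorem}\label{thm:lb}
For every $D>L$ and $K>1$,
\[
\liminf_{c\to0}\CRt\ \ge\
\begin{cases}1+K/e,&K\ge e,\\ 1+\ln K,&K\le e.\end{cases}
\]
If $p=p(D)$ and $K\ge e^p$, this limit is also at least $1+(K-1)\,p/(e^p-1)$.
\end{theorem}

The first bound always exceeds $\sqrt K$. Indeed $1+K/e\ge2\sqrt{K/e}$, and $1+2\ln x>x$ for $1<x\le2$. The second bound tends to $K$ as $D$ decreases to $L$. All proofs are in Section~\ref{sec:proofs}.

\section{Randomized Checkpoint Scheduling}

We first study one availability interval. Its \emph{age} is the time since it began, and for now we measure time in units of $c$. Fix $p>0$. Let $R_1,R_2,\dots$ be independent with density $pe^{pr}/(e^p-1)$ on $[0,1]$, and define
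\begin{equation}\label{eq:T}
T(x)=\frac1{1-\theta}\sum_{k\ge0}\Pr[R_1+\dots+R_k\le x].
\end{equation}
Thus $T(x)=0$ for $x<0$, and $T(0)=1/(1-\theta)$. This function supplies a strategy to each side.
\begin{itemize}
\item The \emph{renewal schedule} draws $\xi$ uniformly from $(0,1)$. It runs the segments $[T(\xi+k-1),T(\xi+k))$, for $k=0,1,\dots$, until the interval ends.
\item The \emph{hard lifetime} is $\Lambda=T(\Xi)$, where $\Xi$ is exponential with rate $p$. We write $\bar F(t)=\Pr[\Lambda\ge t]$.
\end{itemize}

\begin{lemma}\label{lem:T}
Let $c=1$ and $p>0$.
\begin{enumerate}
\item[(a)] Every segment of the renewal schedule has length at least $1$. In an interval of length $\ell$, the schedule saves expected work exactly $\big((1-\theta)\ell-1\big)^+/p$.
\item[(b)] We have $\Lambda>1$ and $\E[\Lambda]=1/(1-\mu)$. For all $0\le u\le v$,
\begin{equation}\label{eq:index}
(v-u-1)\,\bar F(v)\le\theta\int_u^v\bar F(t)\,dt .
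\end{equation}
\end{enumerate}
\end{lemma}

The left side of \eqref{eq:index} is the expected work saved by a segment planned for ages $[u,v)$. The integral is the expected time spent on it. So no segment has efficiency above $\theta$, even if the policy waits to see the interval survive before using it.

The two parts fit together. For any lifetime distribution of mean $m=1/(1-\mu)$, part (a) guarantees expected saved work at least $((1-\theta)m-1)/p=\theta m$. By part (b), no schedule saves more than $\theta m$ against $\Lambda$. Hence the lemma solves the checkpointing game in which only the mean lifetime is known.

\recs{} (Algorithm~\ref{alg:recs}) cuts $[0,D]$ into short blocks. A \emph{piece} is the intersection of an availability interval with a block. The policy has three components.
\begin{enumerate}
\item \textbf{Random on-demand blocks.} Each block is run on demand with probability $1-q$.
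\item \textbf{Random checkpoints.} In the other blocks, each piece is run with the renewal schedule, scaled by $c$ and started at the beginning of the piece. A segment that would cross the end of the block is skipped. One that would exceed the remaining work is shortened.
\item \textbf{Fallback.} If a block begins with too little slack, the job finishes on demand.
\end{enumerate}

\begin{algorithm}[t]
\caption{\recs{}: Renewal Checkpoint Scheduler}\label{alg:recs}
\begin{algorithmic}[1]
\State $p\gets p(D)$, \ $q\gets1-p/(e^p-1)$
\State $n\gets\lceil(D/c)^{2/3}\rceil$, \ $h\gets D/n$
\For{$j=1,\dots,n$, stopping once the job is complete}
\If{$s((j-1)h)<h$}
\State finish the job on demand
\ElsIf{a fresh coin of bias $1-q$ shows heads}
\State run on demand during block $j$
\Else
\State draw a fresh $\xi$
\State run the renewal schedule in each piece of block $j$
\EndIf
\EndFor
\end{algorithmic}
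\end{algorithm}

\begin{theorem}\label{thm:alg}
\recs{} always meets the deadline. Let $p=p(D)$. On every trace,
\[
\E[X]\le(1-\sigma)L+\Big(\frac12+\frac1p\Big)(L-W)^++O(c^{1/3}),
\]
where the implied constant depends only on $L$ and $D$. Its expected time on spot is at most $qD$.
\end{theorem}

\subsection{Optimality of \recs{}}

\begin{theorem}\label{thm:opt}
Let $D>L$, $K>1$ and $p=p(D)$. Then $\sigma<0.23$, and as $c\to0$:
\begin{enumerate}
\item[(a)] $\mathrm{share}_c\to\sigma$;
\item[(b)] $\mathrm{sav}_c\to\sigma\,(1-e^p/K)^+$;
\item[(c)] $\liminf\CRw\ge K-(K-1)\sigma$. If $K\ge\frac13+\frac4{3p}$, then $\CRw\to K-(K-1)\sigma$. This condition holds whenever $K\ge3$ and $D\ge1.1L$.
\end{enumerate}
\recs{} attains each limit, except that in (b) pure on-demand execution does so when $K<e^p$.
\end{theorem}

\subsection{Revocation Notices}

Suppose now that each revocation is announced $w$ time units ahead, or at the start of its interval if that is later. The outcome depends on whether one checkpoint fits inside the notice.

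\begin{theorem}\label{thm:notice}
If $0<c\le w$, some deterministic policy runs the whole job on spot on every sufficient trace. If $w=w(c)<c$, then under either billing rule the lower limit of the optimal ratio as $c\to0$ is at least $Kpe^{-p}$, where $p=\min\{1,p(D)\}$. For $D\ge eL/2$ this bound is $K/e$.
\end{theorem}

\section{Numerical Values}

Table~\ref{tab} evaluates the limits of Theorem~\ref{thm:opt} at $K=10$, where $\sqrt K\approx3.16$. The entries are values of the formulas, not simulation results. The last column is $1-D/(KL)$, a lower bound on the offline saving on sufficient traces.

\begin{table}[h]
\centering
\caption{Limiting values for $K=10$}\label{tab}
\begin{tabular}{c|ccccc}
$D/L$&$p$&$\sigma$&$\CRw$&$\mathrm{sav}_c$&offline saving\\\hline
1.1&0.502&0.1532&8.62&12.8\%&$\ge89\%$\\
1.5&1.189&0.2190&8.03&14.7\%&$\ge85\%$\\
2&1.678&0.2295&7.93&10.7\%&$\ge80\%$\\
5&2.994&0.2108&8.10&0\%&$\ge50\%$
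\end{tabular}
\end{table}

The share peaks near $D=2.15L$. A later deadline gives the policy more slack, but it also makes traces with shorter lifetimes sufficient.

A linear bound does not need very short lifetimes. Take $H=1.01L$ in \eqref{eq:lb1} below. The hard traces then have a mean lifetime of about $101$ checkpoint times, and the offline schedule spends at most $1\%$ of $L$ on checkpoints with high probability. They still force a limiting ratio of at least $1+0.127K$, for all $D\ge1.01L$ and $K\ge1.2$.

\section{Proofs}\label{sec:proofs}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:det}}]
Let $N=\lfloor S/c\rfloor-1$, and choose $\eta\in(0,c)$ with $S-N(c-\eta)<2c$. Keep spot available throughout $[0,D]$. Revoke the instance at time $\eta$ before the end of each of the policy's first $N$ checkpoints, and at no other time. The policy is deterministic, so this defines a fixed trace. It has at most $N+1$ intervals, and so $W\ge D-(N+1)c\ge L$.

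If the policy begins at most $N$ checkpoints, then $G=0$. Otherwise, each of the $N$ revoked checkpoints uses at least $c-\eta$ of slack, which leaves less than $2c$. A segment cannot be longer than the slack at its start, because $s(t)\ge0$ must hold while it runs. The next segment therefore saves less than $c$. It leaves slack below $c$, which is too little for another.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:T}}]
The sum in \eqref{eq:T} is a renewal function, so it is finite and grows linearly. For $k\ge1$, the variable $R_1+\dots+R_k$ has a density that is positive on $(0,k)$. Hence $T$ is continuous and strictly increasing on $[0,\infty)$. Conditioning on $R_1$ gives, for $x\ge0$,
\[
(1-\theta)T(x)=1+\theta\int_0^1pe^{pr}\,T(x-r)\,dr .
\]
Multiplying by $e^{-px}$ and changing variables,
\begin{equation}\label{eq:A}
(1-\theta)e^{-px}T(x)=e^{-px}+\theta\int_{x-1}^xpe^{-pr}T(r)\,dr .
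\end{equation}
So $T$ is locally Lipschitz on $[0,\infty)$. Differentiating \eqref{eq:A} at $x>0$ with $x\ne1$, and using $\theta e^p=1$, we obtain
\begin{equation}\label{eq:B}
\frac{1-\theta}p\,T'(x)=T(x)-T(x-1)-1 .
\end{equation}

\textit{Part (a).} Since $T'\ge0$, equation \eqref{eq:B} shows that every segment has length at least $1$. If $\ell\le T(0)$, no segment ends by age $\ell$, and the formula gives $0$. Otherwise write $\ell=T(y)$. Segment $k$ succeeds exactly when $\xi+k\le y$. By \eqref{eq:B}, the expected saved work is
\begin{align*}
\int_0^y\big(T(x)-T(x-1)-1\big)\,dx&=\frac{1-\theta}p\big(\ell-T(0)\big)\\
&=\frac{(1-\theta)\ell-1}p .
\end{align*}

\textit{Part (b).} We have $\Lambda\ge T(0)>1$. The mean $m=\int_0^\infty pe^{-px}T(x)\,dx$ is finite. Multiply \eqref{eq:A} by $p$ and integrate over $x\ge0$. Each $r\ge0$ lies in $[x-1,x]$ for a set of $x$ of length $1$, so $(1-\theta)m=1+p\theta m$. This gives $m=1/(1-\mu)$.

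Inequality \eqref{eq:index} says that $J(u,v)\le\bar F(v)$, where
\[
J(u,v)=\int_u^v\big(\bar F(v)-\theta\bar F(t)\big)\,dt .
\]
If $v\le T(0)$, then $\bar F=1$ on $[u,v]$, and $J(u,v)\le(1-\theta)T(0)=1$.

Now let $v=T(x)$ with $x>0$, so that $\bar F(v)=e^{-px}$. The integrand is nondecreasing in $t$. If $x\ge1$, it vanishes at $t=T(x-1)$. If $x<1$, it is positive for all $t\ge0=T(x-1)$. In both cases $J(u,v)$ is largest at $u=T(x-1)$. For every real $y$,
\begin{align*}
\int_0^{T(y)}\bar F(t)\,dt&=\E\min\{\Lambda,T(y)\}\\
&=e^{-py}T(y)+\int_{-\infty}^ype^{-pr}T(r)\,dr ,
\end{align*}
where all terms vanish if $y<0$. Subtract the case $y=x-1$ from the case $y=x$, multiply by $\theta$, and apply \eqref{eq:A}. The result is
\[
\theta\int_{T(x-1)}^{T(x)}\bar F(t)\,dt=e^{-px}\big(T(x)-T(x-1)-1\big).
\]
Thus $J(T(x-1),v)=e^{-px}=\bar F(v)$.
\end{proof}

The randomized lower bounds average over the following trace, as in Yao's principle~\cite{yao}. Fix $H\in(L,D]$ and $0<p<p(H)$, so that $\mu H>L$. Spot is unavailable before time $D-H$. From then on, intervals follow one another without gaps until time $D$ is covered. Their lengths are $c\Lambda_1,c\Lambda_2,\dots$, where the $\Lambda_i$ are independent copies of $\Lambda$.

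\begin{lemma}\label{lem:hard}
This trace is sufficient with probability tending to $1$ as $c\to0$. For every $c$ and every policy,
\begin{equation}\label{eq:G}
\E[G]\le\theta\,\E[G+Z],\qquad \E[G]\le\min\Big\{\theta H,\frac{\theta S}{1-\theta}\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $N$ be the number of intervals that begin before $D$. Then $N\le H/c+1$ and $W\ge H-cN$. By the law of large numbers, $cN\to H/\E[\Lambda]=(1-\mu)H$ in probability. Since $\mu H>L$, the first claim follows.

Condition on the policy's random choices and on $\Lambda_1,\dots,\Lambda_{i-1}$, and suppose that interval $i$ begins before $D$. Consider the run in which this interval never ends. In that run the policy performs a fixed list of disjoint segments within the interval. Keep those that end by time $D$, and call them \emph{planned}. The actual run agrees with this one until the revocation.

A segment planned for ages $[cu,cv)$ saves $c(v-u-1)$ with probability $\bar F(v)$. The expected time spent on it is $c\int_u^v\bar F$. No other spot work is saved in this interval. By \eqref{eq:index}, the conditional expectation of the work saved in interval $i$ is at most $\theta$ times that of the spot time spent in it. Summing over $i$ gives $\E[G]\le\theta\,\E[G+Z]$. The other two bounds follow from $G+Z\le H$ and from \eqref{eq:Z}.
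\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lb}}]
Use the trace of Lemma~\ref{lem:hard}. By \eqref{eq:G}, the expected cost of any policy is
\begin{equation}\label{eq:cost}
KL-K\E[G]+\E[G+Z]\ \ge\ KL-(K-e^p)^+\,\E[G].
\end{equation}
We have $\opt\le H$ when the trace is sufficient, and $\opt\le KL$ always. So $\E[\opt]\le H+o(1)$. A policy of ratio $R$ has expected cost at most $R\,\E[\opt]$. Let $c\to0$, and then let $p$ increase to $p(H)$. For $p=p(H)$ and $K\ge e^p$ we obtain
\[
\liminf_{c\to0}\CRt\ge\frac{KL-(K-e^p)\min\{\theta H,\frac{\theta S}{1-\theta}\}}H .
\]
The first term of the minimum, together with $L/H=\mu$, gives
\begin{equation}\label{eq:lb1}
\liminf_{c\to0}\CRt\ge1+K(\mu-\theta)=1+Kpe^{-p}.
\end{equation}
For $H=D$, the second term and \eqref{eq:id} give
\begin{equation}\label{eq:lb2}
\liminf_{c\to0}\CRt\ge q+K(1-q)=1+\frac{(K-1)\,p}{e^p-1}.
\end{equation}
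This is the second claim of the theorem.

For the first claim, let $p_1=\min\{1,\ln K\}$. The bound to be proved is $1+Kp_1e^{-p_1}$. If $p(D)\ge p_1$, choose $H\le D$ with $p(H)=p_1$ and use \eqref{eq:lb1}. If $p(D)<p_1$, use \eqref{eq:lb2}. Since $p/(e^p-1)$ is decreasing and $K\ge e^{p_1}$,
\[
\frac{(K-1)\,p(D)}{e^{p(D)}-1}\ge\frac{(K-1)\,p_1}{e^{p_1}-1}\ge Kp_1e^{-p_1}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:alg}}]
A block lowers the slack by at most $h$, and the fallback starts whenever a block begins with slack below $h$. So the slack stays nonnegative and the deadline is met.

Fix a trace, and draw the coin and the value $\xi$ of every block in advance. Spot is used only in blocks whose coin shows tails, so the expected spot time is at most $qD$.

Consider the \emph{free run}, which executes all $n$ blocks and ignores both the fallback and the completion of the job. Let $Y_j\in[0,h]$ be $h$ minus the work that it saves in block $j$. The $Y_j$ are independent. Until the job is complete or the fallback starts, \recs{} saves the same work as the free run. Its slack at time $kh$ is then $S-\sum_{j\le k}Y_j$.

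\textit{Loss in one block.} Let $W_j=\sum(\ell-c)^+$, summed over the lengths $\ell$ of the pieces of block $j$. Each block boundary lowers the capacity by at most $c$, so $\sum_jW_j\ge W-nc$. By Lemma~\ref{lem:T}(a), a piece of length $\ell$ yields expected work
\[
\frac{((1-\theta)\ell-c)^+}p\ \ge\ \frac{(\ell-c)^+-\theta\ell}p .
\]
The pieces have total length at most $h$, so a spot block yields at least $(W_j-\theta h)/p$. An on-demand block has $Y_j=0$. With $\nu=(p-1+\theta)/p>0$, it follows that
\[
\E[Y_j]\le q\Big(\nu h+\frac{h-W_j}p\Big).
\]

\textit{Loss in a prefix.} Put $\gamma=(L-W)^+$. The terms $h-W_j$ are nonnegative, and their sum is at most $S+\gamma+nc$. Also $\nu+(1-\mu)/p=1-\theta$, so \eqref{eq:id} gives $q(\nu D+S/p)=S$. Hence, for every $k$,
\begin{equation}\label{eq:prefix}
\sum_{j\le k}\E[Y_j]\le S-q\nu(D-kh)+\frac qp(\gamma+nc).
\end{equation}
Let $M=\max_k|\sum_{j\le k}(Y_j-\E[Y_j])|$. Each $Y_j$ has variance at most $h^2/4$, so Doob's $L^2$ inequality gives $\E[M]\le h\sqrt n=D/\sqrt n$.

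\textit{The fallback.} Let $\tau$ be the time at which the fallback starts, with $\tau=D$ if it never does. If $\tau=kh<D$, then $\sum_{j\le k}Y_j>S-h$. By \eqref{eq:prefix}, in all cases
\[
q\nu(D-\tau)\le h+M+\frac qp(\gamma+nc).
\]
Block $j$ contains on-demand time only if its coin shows heads or $\tau\le(j-1)h$. These two events are independent. Therefore
\begin{align*}
\E[X]&\le(1-q)D+q\,\E[D-\tau]\\
&\le(1-\sigma)L+\frac q{p\nu}(\gamma+nc)+\frac{h+D/\sqrt n}\nu .
\end{align*}
By the choice of $n$, each of $nc$, $h$ and $D/\sqrt n$ is $O(c^{1/3})$.

It remains to bound $q/(p\nu)$. As a function of $p$,
\[
q=1+\frac p2-\frac p2\coth\frac p2
\]
is concave, because $x\coth x$ is convex. Also $q\le p/2$, because $x\coth x\ge1$. The inequality $e^{-p}\ge(2-p)/(2+p)$ gives $p\nu\ge p^2/(2+p)$. So $q/(p\nu)\le\frac12+\frac1p$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:opt}}]
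The concave function $q$ lies below its tangent at $p=1.793$. This gives $q\le0.2298+0.2299\,p<0.23(1+p)$, and so $\sigma<0.23$.

\textit{Limits on every policy.} Apply Lemma~\ref{lem:hard} with $H=D$ and a parameter $p<p(D)$. Both $G$ and the cost are bounded independently of $c$ and of the policy. Conditioning on the trace being sufficient therefore changes their expectations by $o(1)$, uniformly over policies.

By \eqref{eq:G}, every policy has a sufficient trace on which $\E[G]\le\theta S/(1-\theta)+o(1)$. By \eqref{eq:cost}, it also has one on which its expected time-billed cost is at least
\[
KL-(K-e^p)^+\frac{\theta S}{1-\theta}-o(1).
\]
As $p$ increases to $p(D)$, the quantity $\theta S/(1-\theta)$ tends to $\sigma L$ by \eqref{eq:id}. This proves the upper bounds in (a) and (b). Under work billing, the cost is $KL-(K-1)G$, and $\opt=L$ on a sufficient trace. This proves the lower bound in (c).

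\textit{Attainment.} Let $p=p(D)$. On a sufficient trace, Theorem~\ref{thm:alg} gives $\E[X]\le(1-\sigma)L+o(1)$, which proves (a). By \eqref{eq:id}, the expected time-billed cost is then at most
\[
K(1-\sigma)L+qD+o(1)=KL-(K-e^p)\sigma L+o(1).
\]
Pure on-demand execution costs $KL$. The better of the two policies proves (b).

For (c), take any trace and let $\gamma=(L-W)^+$. Every schedule has $X\ge\gamma$, so $\opt\ge L+(K-1)\gamma$. The ratio of \recs{} on this trace is at most
\begin{multline*}
\frac{(K-(K-1)\sigma)L+(\frac12+\frac1p)(K-1)\gamma}{L+(K-1)\gamma}+o(1)\\
\le\max\Big\{K-(K-1)\sigma,\ \frac12+\frac1p\Big\}+o(1).
\end{multline*}
Since $\sigma<\frac14$, the first term of the maximum is at least $1+\frac34(K-1)$. This is at least the second term when $K\ge\frac13+\frac4{3p}$. Finally, $\frac32e^{-1/2}>1/1.1$, so $D\ge1.1L$ implies $p>\frac12$. In that case $K\ge3$ suffices.
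\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:notice}}]
Suppose that $w\ge c$. When an interval begins, the policy knows whether it lasts longer than $c$. If it does and the slack is at least $c$, the policy runs one segment in it. It starts the checkpoint at time $c$ before the revocation, or earlier if the work is done. This uses exactly $c$ of slack. At other times the policy idles, and it finishes on demand once the slack is zero. It always meets the deadline.

On a sufficient trace, consider the offline schedule that uses the intervals longer than $c$ in order. It finishes by $D$, so its slack is at least $c$ at the start of each interval that it uses. The policy therefore reproduces this schedule.

Suppose that $w<c$, and use the trace of Lemma~\ref{lem:hard}. Each notice arrives after its interval has begun, since $\Lambda>1$. Define the planned segments as before, from the run in which no notice or revocation ever arrives. A successful checkpoint begins at least $c$ before the revocation, and hence before the notice. So every successful segment is a planned one.

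The planned segments are disjoint and end by time $D$. By \eqref{eq:index}, the expected work saved in an interval is at most $\theta$ times its expected length inside $[0,D]$. Thus $\E[G]\le\theta H$. Under either billing rule, the expected cost is at least $K(L-\theta H)$, while $\E[\opt]\le H+o(1)$. Letting $p$ increase to $p(H)$ gives the ratio $K(\mu-\theta)=Kpe^{-p}$. Choose $H$ with $p(H)=\min\{1,p(D)\}$, and note that $p(eL/2)=1$.
\end{proof}

\section{Final Thoughts}

A $\sqrt K$ guarantee for spot scheduling depends on revocations losing no work. If checkpoints take any positive time and do not fit inside the notice, the optimal randomized ratio for long jobs is linear in $K$. With no notice, we found the limiting spot share and saving for every deadline. We also found the limiting ratio under work billing, apart from tight deadlines combined with small $K$. That case is open. So is the exact ratio under time billing, which we have placed only between the bounds of Theorem~\ref{thm:lb} and $K$.

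\begin{thebibliography}{99}
\bibitem{wu} Z.~Wu, W.-L.~Chiang, Z.~Mao, Z.~Yang, E.~Friedman, S.~Shenker, and I.~Stoica, ``Can't be late: Optimizing spot instance savings under deadlines,'' in \emph{Proc. NSDI}, 2024, pp.~185--203.
\bibitem{ross} N.~Bhuyan, R.~Bhatia, M.~Kodialam, and T.~V.~Lakshman, ``Exploiting spot instances for time-critical cloud workloads using optimal randomized strategies,'' arXiv:2601.14612, 2026.
\bibitem{sky} Z.~Li \emph{et al.}, ``SkyNomad: On using multi-region spot instances to minimize AI batch job cost,'' arXiv:2601.06520, 2026.
\bibitem{argus} A.~Chakravertty and M.~Rayyan, ``Argus: A real-EKS study of when predicting spot interruptions beats simple checkpointing,'' arXiv:2609.39067, 2026.
\bibitem{young} J.~W.~Young, ``A first order approximation to the optimum checkpoint interval,'' \emph{Commun. ACM}, vol.~17, 1974.
\bibitem{daly} J.~T.~Daly, ``A higher order estimate of the optimum checkpoint interval for restart dumps,'' \emph{Future Gener. Comput. Syst.}, vol.~22, 2006.
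\bibitem{ozaki} T.~Ozaki, T.~Dohi, H.~Okamura, and N.~Kaio, ``Min-max checkpoint placement under incomplete failure information,'' in \emph{Proc. DSN}, 2004.
\bibitem{oliner} A.~Oliner, L.~Rudolph, and R.~Sahoo, ``Cooperative checkpointing theory,'' in \emph{Proc. IPDPS}, 2006.
\bibitem{bhatt} S.~N.~Bhatt, F.~R.~K.~Chung, F.~T.~Leighton, and A.~L.~Rosenberg, ``On optimal strategies for cycle-stealing in networks of workstations,'' \emph{IEEE Trans. Comput.}, vol.~46, 1997.
\bibitem{anta} A.~Fern\'andez~Anta, C.~Georgiou, and E.~Zavou, ``Adaptive packet scheduling over a wireless channel under constrained jamming,'' \emph{Theor. Comput. Sci.}, vol.~692, 2017.
\bibitem{bs} D.~Bergemann and K.~H.~Schlag, ``Pricing without priors,'' \emph{J. Eur. Econ. Assoc.}, vol.~6, 2008.
\bibitem{carrasco} V.~Carrasco, V.~Farinha~Luz, N.~Kos, M.~Messner, P.~Monteiro, and H.~Moreira, ``Optimal selling mechanisms under moment conditions,'' \emph{J. Econ. Theory}, vol.~177, 2018.
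\bibitem{yao} A.~C.-C.~Yao, ``Probabilistic computations: Toward a unified measure of complexity,'' in \emph{Proc. FOCS}, 1977.
\end{thebibliography}

\end{document}
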